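\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathscr K}
\newcommand{\eps}{\varepsilon}
\newcommand{\wconv}{\rightharpoonup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Uniform turnpike property and measurable coefficients]
{Uniform Turnpike Property and Measurable Coefficients:\\
a Spectral Threshold in Dimension $n\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
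We ask when the exponential turnpike property is uniform over diffusion
coefficients that are only bounded and measurable. Consider the tracking problem
for $y_t-\diver(a\nabla y)+py=\chi_\omega f$ in dimension $n\ge3$, with a fixed
bounded potential $p$ and a connected Lipschitz uncontrolled region $D$. We prove
that the property is uniform over the symmetric matrices $a_0I\le a\le a_1I$, for
every finite $a_1$, if and only if the \emph{second} Dirichlet eigenvalue of
$-a_0\Delta+p$ in $D$ is nonnegative. The constants can be chosen independently
of $a_1$ if and only if the first eigenvalue is positive.

Along the way we characterize, in any dimension and with a drift, the bounded
uniformly elliptic families that have the uniform turnpike property, and we find
the best exponent in the self-adjoint case. This yields the homogenization of the
turnpike, uniformly in the time horizon, whenever the effective diffusion is
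Lipschitz.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

An optimal control problem has the exponential turnpike property when its
solutions stay exponentially close to the optimal steady state, apart from an
initial and a final layer. For a single linear-quadratic problem the phenomenon is
well understood, see \cite{PZ,TZZ,GSS,BP}. In particular, Guglielmi and Li
\cite[Theorem 3.8]{GL} showed that for one parabolic equation it is equivalent to
stabilizability together with detectability.

Singular limits require estimates that are uniform over a family of equations.
Hern\'andez and Zuazua \cite{HZ} obtained them from uniform null controllability.
Their main theorem needs a bound on the Lipschitz norm of the diffusion
coefficient. They removed this bound in one space dimension, using \cite{AE}, and
left the multi-dimensional homogenization problem open. For related results on
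time-optimal controls in oscillating media, see \cite{TWW} and, in one dimension,
the recent article \cite{BPT}.

In this article we determine exactly when the Lipschitz bound can be dropped in
dimension $n\ge3$, for self-adjoint equations with a connected Lipschitz
uncontrolled region. We also replace the hypotheses of \cite{HZ} by a necessary and
sufficient condition, valid in all dimensions. Controllability is never used.

\subsection{Problem formulation}
Let $\Omega\subset\R^n$ be a bounded domain (domains are open and connected). Let
$\omega\subset\Omega$ have positive measure, and write $\chi=\chi_\omega$. The norm
and inner product of $H=L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. To a triple
$\kappa=(a,b,p)$ of real bounded measurable coefficients, with $a$ a uniformly
elliptic matrix, we associate the Dirichlet operator
\[
\A y=-\diver(a\nabla y)+b\cdot\nabla y+py,\qquad
D(\A)=\{y\in H^1_0(\Omega):\A y\in H\}.
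\]
Given real $y_0,y_d\in H$ and $T>0$, let $(y,f)$ be the solution of
\begin{equation}\label{evol}
\min\Big\{\frac12\int_0^T\big(\|f\|^2+\|y-y_d\|^2\big)dt\ :\
y_t+\A y=\chi f,\ y(0)=y_0\Big\},
\end{equation}
and let $(\bar y,\bar f)$ be the solution of
\begin{equation}\label{stat}
\min\Big\{\frac12\big(\|\bar f\|^2+\|\bar y-y_d\|^2\big)\ :\
\A\bar y=\chi\bar f\Big\}.
\end{equation}
The latter is the projection of $(y_d,0)$ on a closed subspace of $H\times H$. It
therefore exists and is unique even when $\A$ is not invertible.

A family $\F$ of triples has the \emph{uniform turnpike property} if there are
$C,\mu>0$ such that
\begin{equation}\label{turnpike}
\|y(t)-\bar y\|+\|f(t)-\bar f\|\le
C\big(\|y_0\|+\|y_d\|\big)\big(e^{-\mu t}+e^{-\mu(T-t)}\big)
\end{equation}
for all $\kappa\in\F$, $y_0,y_d\in H$, $T>0$ and $t\in[0,T]$. The main result is the
following.

\begin{theorem}[Sharp threshold for measurable diffusions]\label{main}
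Let $n\ge3$, let $D\subset\Omega$ be a Lipschitz domain, and let
$\omega=\Omega\setminus\overline D$ be nonempty. Fix $a_0>0$ and $p\in L^\infty(\Omega)$.
Denote by $\lambda_1<\lambda_2$ the first two Dirichlet eigenvalues of $-a_0\Delta+p$
in $D$, and for $a_1>a_0$ set
\[
\F_{a_1}=\{(a,0,p):\ a\text{ measurable and symmetric},\ a_0I\le a\le a_1I\}.
\]
\begin{enumerate}
\item[(i)] If $\lambda_1>0$, then $\F_{a_1}$ has the uniform turnpike property, with
constants independent of $a_1$.
\item[(ii)] If $\lambda_1\le0\le\lambda_2$, then $\F_{a_1}$ has the uniform turnpike
property for every finite $a_1$, but no pair $(C,\mu)$ works for all $a_1$.
\item[(iii)] If $\lambda_2<0$ and $a_1$ is large enough, the uniform turnpike property
fails. It fails already for the smooth scalar coefficients in $\F_{a_1}$, and for
the scalar coefficients with values in $\{a_0,a_1\}$. Moreover, some element of
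$\F_{a_1}$ satisfies \eqref{turnpike} for no pair $(C,\mu)$.
\end{enumerate}
\end{theorem}

For instance, let $D$ be the unit ball of $\R^3$, $a_0=1$, and $p=-P$ constant. The
three regimes are $P<\pi^2$, $\pi^2\le P\le r^2$ and $P>r^2$, where $r\approx4.49$ is the
first positive root of $\tan r=r$.

The second result concerns general families. Given $a_0,M>0$, let $\K$ be the class
of triples such that, a.e. in $\Omega$ and for all $\xi\in\R^n$,
\[
a\xi\cdot\xi\ge a_0|\xi|^2,\qquad |a\xi|^2\le M\,a\xi\cdot\xi,\qquad
|b\cdot\xi|^2\le M\,a\xi\cdot\xi,\qquad |p|\le M .
\]
Any uniformly elliptic family that is bounded in $L^\infty$ lies in such a class. We
set $R_\kappa=(\A+2M)^{-1}$, identify triples that define the same operator, and
give $\K$ the distance $\|R_\kappa-R_{\kappa'}\|_{\mathcal L(H)}$. By Lemma
\ref{compact} below, the closure $\overline\F$ consists of the homogenization limits
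of $\F$.

A \emph{hidden mode} of $\kappa$ is a complex-valued $\phi\in D(\A^*)\setminus\{0\}$ with
\[
\A^*\phi=\lambda\phi,\qquad \re\lambda\le0,\qquad \chi\phi=0 .
\]
Finally, we define $\mu(\F)=\inf_{\kappa\in\F}\mu(\kappa)$, where
\begin{equation}\label{mu}
\mu(\kappa)=\inf\Big\{\big(\|(\A^*+i\tau)\phi\|^2+\|\chi\phi\|^2\big)^{1/2}:\
\tau\in\R,\ \phi\in D(\A^*),\ \|\phi\|=1\Big\}.
\end{equation}

\begin{theorem}[Criterion and optimal exponent]\label{criterion}
Let $n\ge1$ and let $\omega$ have positive measure.
\begin{enumerate}
\item[(i)] A nonempty family $\F\subset\K$ has the uniform turnpike property if and
only if no element of $\overline\F$ has a hidden mode. The triples without hidden
modes form an open subset of $\K$.
\item[(ii)] If $\F$ has the property, then $\mu(\F)>0$, and \eqref{turnpike} holds with
$\mu=\mu(\F)$.
\item[(iii)] If, in addition, the operators of $\F$ are self-adjoint, then
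$\mu(\F)^2=\inf_{\F}\min\operatorname{spec}(\A^2+\chi)$, and \eqref{turnpike} holds with
no larger exponent.
\end{enumerate}
\end{theorem}

Theorem \ref{criterion} contains the estimates of \cite[Theorems 1.1 and 1.2]{HZ},
without the assumptions that $\omega$ is open, $a$ is scalar and
$\operatorname{Ker}\A^*=\{0\}$. It also applies to homogenization in any dimension,
for small oscillation scales and Lipschitz effective diffusions, even when the
equations are not approximately controllable. See Section \ref{consequences}.

Let us indicate what is borrowed. For a single operator, the equivalence in Theorem
\ref{criterion}(i) is in \cite{GL}. The persistence of stabilizability under norm
resolvent convergence is familiar from numerical approximation
\cite[Chapter 4]{LT}. The exponent comes from Agmon's method \cite{Ag}, applied in the
time variable. Exponential weights were used for turnpike estimates in \cite{GSS,BP}.

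That unique continuation can fail for non-Lipschitz matrices when $n\ge3$ is due to
Pli\'s \cite{Pl} and Miller \cite{Mi}, and Filonov \cite{Fi} found a compactly
supported eigenfunction. These examples do not tell how low the eigenvalue can be
when $D$, $p$ and $a_0$ are prescribed. The core of Theorem \ref{main} is the answer
to that question: the possible eigenvalues fill exactly the interval
$(\lambda_2,\infty)$. To reach the threshold, we join two resonant cavities by a good
conductor and seal it with a layer of Miller's type. The use of highly conducting
connections in dimension three is inspired by \cite{CS}.

\subsection{Outline}
Section \ref{preliminaries} gathers tools from homogenization and unique continuation.
Section \ref{consequences} contains applications of Theorem \ref{criterion}, which is
proved in Section \ref{proofcriterion}. Theorem \ref{main} is proved in Section
\ref{proofmain}. Section \ref{comments} lists remaining questions, and the longer
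technical arguments are in Appendix \ref{appendix}.

\section{Preliminaries}\label{preliminaries}

We use standard elliptic theory \cite{GT} freely. For $\kappa\in\K$, Young's
inequality gives
\[
\re\langle\A y,y\rangle\ge\tfrac{a_0}{2}\|\nabla y\|^2-\tfrac{3M}{2}\|y\|^2,
\qquad y\in H^1_0(\Omega).
\]
Thus $R_\kappa$ is compact, and $S(t)=e^{-t\A}$ is an analytic semigroup with
$\|S(t)\|\le e^{2Mt}$.

\subsection{Homogenization limits}
Recall that $a_j$ \emph{H-converges} to $a$ if $a_j\nabla y_j\wconv a\nabla y$ in $L^2$
whenever
\begin{equation}\label{admissible}
y_j\wconv y\text{ in }H^1_0(\Omega),\qquad
\diver(a_j\nabla y_j)\text{ is relatively compact in }H^{-1}(\Omega).
\end{equation}
The matrices satisfying the first two inequalities in the definition of $\K$ form a
sequentially compact set for this convergence. The symmetric matrices with
$a_0I\le a\le a_1I$ form a closed set, and $L^1$ convergence implies H-convergence.
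See \cite{MT} or \cite[Chapter 1]{All}. The next lemma, a standard extension to lower
order terms, is proved in Appendix \ref{proofcompact}.

\begin{lemma}[Compactness]\label{compact}
Every sequence $\kappa_j\in\K$ has a subsequence converging to some
$\kappa=(a,b,p)\in\K$, where $a$ is the H-limit of $a_j$, $p$ is the weak-$*$ limit of
$p_j$, and $b=0$ if all $b_j$ vanish.

If $\kappa_j\to\kappa$, then $\|S_j(t)-S(t)\|\to0$ for each $t>0$. Moreover $S_j\to S$
and $S_j^*\to S^*$ strongly, uniformly on bounded time intervals.
\end{lemma}

We also need the description of two-phase composites due to Murat--Tartar and
Lurie--Cherkaev, see \cite[Theorems 2.1.2 and 2.2.13]{All}.

\begin{lemma}[Two-phase composites]\label{twophase}
Let $0<a_0<a_1$, $0<\vartheta<1$, and
\[
\underline a=\big((1-\vartheta)/a_0+\vartheta/a_1\big)^{-1},\qquad
\overline a=(1-\vartheta)a_0+\vartheta a_1 .
\]
Let $a$ be a measurable symmetric matrix whose eigenvalues $e_i(x)$ lie in
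$[\underline a,\overline a]$ and satisfy, a.e.,
\begin{equation}\label{HS}
\sum_{i=1}^n\frac1{|e_i-c|}\le\frac1{|\underline a-c|}+\frac{n-1}{|\overline a-c|}
\qquad\text{for }c=a_0\text{ and }c=a_1 .
\end{equation}
Then $a$ is an H-limit of scalar coefficients with values in $\{a_0,a_1\}$.
\end{lemma}

\subsection{Unique continuation}
\begin{lemma}\label{UC}
Let $\kappa\in\K$. If $a$ is locally Lipschitz, or if $n=1$, then no eigenfunction of
$\A^*$ vanishes on a set of positive measure.
\end{lemma}

\begin{proof}
Let $\phi$ be such an eigenfunction. If $n=1$, the pair $(\phi,a\phi'+b\phi)$ solves a
linear differential system with bounded coefficients and vanishes a.e. on
$\{\phi=0\}$. Hence $\phi=0$.

Otherwise we may assume $n\ge3$, by adding a dummy variable. We argue as in
\cite{dFG}. At a density point of $\{\phi=0\}$, the inequalities of H\"older,
Sobolev--Poincar\'e and Caccioppoli give
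\[
\int_{B_r}|\phi|^2\le o(r^2)\int_{B_r}|\nabla\phi|^2\le o(1)\int_{B_{2r}}|\phi|^2
\qquad(r\to0).
\]
So $\phi$ vanishes there to infinite order. By the Carleman estimates of Koch and
Tataru \cite{KT}, an $H^1_{\rm loc}$ solution of
$\diver(g\nabla\phi)=V\phi+W_1\cdot\nabla\phi+\diver(W_2\phi)$ in a domain is zero if it
vanishes to infinite order at a point. Here $g$ is real, symmetric, elliptic and
locally Lipschitz, and $V,W_1,W_2$ are locally bounded and possibly complex. This
applies to $\phi$, because the skew part of $a$ only contributes to $W_1$.
\end{proof}

\section{Some consequences of the criterion}\label{consequences}

In this section $n\ge1$, and $\omega$ is any set of positive measure.

\subsection{Coefficients close to Lipschitz ones}
\begin{corollary}\label{nearlip}
For each $\Lambda>0$ there is $\delta>0$ such that the family
\[
\F^\delta=\{\kappa\in\K:\ \|a-\tilde a\|_{L^1}\le\delta
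\text{ for some }\tilde a\text{ with }\|\tilde a\|_{W^{1,\infty}}\le\Lambda\}
\]
has the uniform turnpike property. If $n=1$, the whole class $\K$ has it.
\end{corollary}

\begin{proof}
Suppose that the closure of each $\F^{1/j}$ contains a triple with a hidden mode, and
pick $\kappa_j\in\F^{1/j}$ within distance $1/j$ of it. By Lemma \ref{compact} and the
Arzel\`a--Ascoli theorem, a subsequence converges to a triple with locally Lipschitz
diffusion. This triple has no hidden mode by Lemma \ref{UC}, which contradicts the
openness in Theorem \ref{criterion}(i). For $n=1$, apply Lemma \ref{UC} directly.
\end{proof}

\subsection{Application to homogenization in any dimension}
\begin{corollary}[Homogenization of the turnpike]\label{homog}
Let $\kappa_\eps\in\K$, and assume that $a_\eps$ H-converges to a locally Lipschitz
matrix as $\eps\to0$.
\begin{enumerate}
\item[(i)] For some $\eps_0>0$, the family $\{\kappa_\eps:0<\eps<\eps_0\}$ has the uniform
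turnpike property.
\item[(ii)] If $\eps_j\to0$ and $\kappa_{\eps_j}\to\kappa$, then for fixed $y_0,y_d$ the
stationary optimal pairs converge in $H\times H$ to that of $\kappa$, and
\[
\sup_{T>0}\ \sup_{0\le t\le T}\big(\|y_j(t)-y(t)\|+\|f_j(t)-f(t)\|\big)\to0 .
\]
\end{enumerate}
\end{corollary}

Part (i) follows from the proof of Corollary \ref{nearlip}, with $\F^{1/j}$ replaced
by $\{\kappa_\eps:\eps<1/j\}$. Part (ii) is proved in Appendix \ref{proofhomog}. The
hypothesis holds for $a_\eps=a(x/\eps)$ with $a$ measurable and periodic or, almost
surely, stationary ergodic, since the limit is then constant. This answers the
turnpike part of the first open problem in \cite[Section 6]{HZ}.

\begin{remark}
Let $n\ge3$, $b=0$, $p$ constant, and $\Omega\setminus\overline\omega\ne\emptyset$.
Proposition \ref{construction} below, used in a cube, provides a periodic matrix $a$
with a compactly supported eigenfunction. For small $\eps$, a rescaled copy of it is
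supported in $\Omega\setminus\overline\omega$. The equation with diffusion $a(x/\eps)$ is
then not approximately controllable, yet Corollary \ref{homog} applies.
\end{remark}

\section{Proof of the criterion}\label{proofcriterion}

We say that $\kappa$ is \emph{$K$-stabilizable} if for each $y_0\in H$ there is a
solution of $y_t+\A y=\chi f$ on $(0,\infty)$ with $y(0)=y_0$ and
\[
\|y\|_{L^1(H)}+\|y\|_{L^\infty(H)}+\|f\|_{L^1(H)}+\|f\|_{L^2(H)}\le K\|y_0\|.
\]
Note that then $\|y\|_{L^2(H)}\le K\|y_0\|$.

\begin{lemma}\label{necessary}
Assume that $\kappa$ is $K$-stabilizable, or that it satisfies \eqref{turnpike} and
$K=2C/\mu$. Then
\begin{equation}\label{hautus}
\|\phi\|\le2K\big(\|(\A^*+z)\phi\|+\|\chi\phi\|\big)
\qquad\text{for }\phi\in D(\A^*),\ \re z\ge0 .
\end{equation}
In particular $\kappa$ has no hidden mode, and $\mu(\kappa)\ge1/(3K)$.
\end{lemma}

\begin{proof}
For any controlled trajectory, integrating the derivative of $e^{-zt}(\phi,y(t))$ gives
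\[
|(\phi,y_0)|\le\|\phi\|\,\|y(\tau)\|+\|(\A^*+z)\phi\|\int_0^\tau\|y\|\,dt
+\|\chi\phi\|\int_0^\tau\|f\|\,dt .
\]
In the first case, let $\tau\to\infty$ along a sequence with $y(\tau)\to0$. In the
second, use the optimal pair for $y_d=0$ and let $\tau=T/2\to\infty$. Conclude by
taking $y_0=\re\phi$ and $y_0=\im\phi$.
\end{proof}

\begin{lemma}\label{local}
If $\kappa\in\K$ has no hidden mode, there is $K$ such that all triples in a
neighborhood of $\kappa$ are $K$-stabilizable.
\end{lemma}

\begin{proof}
For an analytic semigroup with compact resolvent and a bounded control operator, the
absence of hidden modes implies exponential stabilizability by a bounded feedback.
This is the Fattorini--Hautus criterion \cite{Tr,BT}. Hence there are $\tau>0$ and a
bounded linear map $U:H\to L^2(0,\tau;H)$ such that the operator
\[
y_0\mapsto S(\tau)y_0+\int_0^\tau S(\tau-s)\chi\,(Uy_0)(s)\,ds
\]
has norm at most $1/4$. Keep $\tau$ and $U$ fixed. By Lemma \ref{compact} and dominated
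convergence, this operator is norm continuous in the coefficients. Its norm is thus
at most $1/2$ near $\kappa$. Now apply the control $Uy(k\tau)$ on each interval
$(k\tau,(k+1)\tau)$.
\end{proof}

The difference between the evolutionary and stationary optimality systems will solve
\begin{equation}\label{system}
m_t+\A m=-\chi q,\qquad -q_t+\A^*q=m\qquad\text{in }(0,T).
\end{equation}
Solutions are understood in $L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$.

\begin{proposition}\label{decay}
Let $\kappa$ be $K$-stabilizable, let $\langle\A v,v\rangle\ge-c_0\|v\|^2$ for real
$v\in H^1_0(\Omega)$ and some $c_0\ge0$, and let $0<\mu\le\mu(\kappa)$. There is $C$,
depending only on $K,c_0,\mu$, such that real solutions of \eqref{system} satisfy
\begin{equation}\label{dichotomy}
\|m(t)\|+\|q(t)\|\le C\big(\|m(0)\|+\|q(T)\|\big)\big(e^{-\mu t}+e^{-\mu(T-t)}\big).
\end{equation}
Moreover, \eqref{turnpike} holds with this $\mu$ and a constant of the same kind.
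\end{proposition}

\begin{proof}
{\bf Step 1: a bound independent of $T$.} Put $\Theta=\|m(0)\|+\|q(T)\|$ and
$N^2=\int_0^T(\|m\|^2+\|\chi q\|^2)dt$. From \eqref{system},
\begin{equation}\label{pairing}
\frac d{dt}(m,q)=-\|m\|^2-\|\chi q\|^2,
\end{equation}
\begin{equation}\label{energy}
\frac d{dt}\|m\|^2\le C\big(\|m\|^2+\|\chi q\|^2\big),\qquad
-\frac d{dt}\|q\|^2\le C\big(\|m\|^2+\|q\|^2\big).
\end{equation}
Hence $\|m(t)\|\le\Theta+CN$. Let $(y,f)$ be the stabilizing trajectory that starts from
$q(t)$ at time $t$. Differentiating $(y,q)$, we find
\[
\|q(t)\|^2=(y(T),q(T))+\int_t^T\big((y,m)-(f,\chi q)\big)ds\le K\|q(t)\|(\Theta+2N).
\]
By \eqref{pairing}, $N^2=(m(0),q(0))-(m(T),q(T))\le C\Theta(\Theta+N)$. So $N\le C\Theta$,
and $\|m(t)\|+\|q(t)\|\le C\Theta$ on $[0,T]$. This proves \eqref{dichotomy} unless
$2<t<T-2$, which we now assume.

{\bf Step 2: decay.} Let $\rho$ be a real Lipschitz function of time, vanishing outside
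$(0,T)$. Multiplying \eqref{pairing} by $\rho^2$ and integrating, we get
\begin{equation}\label{agmon}
\int\big(\|\rho m-\rho'q\|^2+\|\chi\rho q\|^2\big)ds=\int\rho'^2\|q\|^2ds .
\end{equation}
Since $\rho m-\rho'q=(-\partial_s+\A^*)(\rho q)$, Plancherel's theorem and \eqref{mu} give
\[
\mu^2\int\rho^2\|q\|^2ds\le\int\rho'^2\|q\|^2ds .
\]
Choose $\rho(s)=\min\{1,s,T-s\}\,e^{-\mu(|s-t|-1)_+}$ on $[0,T]$. Then $\rho=1$ on
$(t-1,t+1)$, and $\rho'^2=\mu^2\rho^2$ on the rest of $(1,T-1)$. Using Step 1 on $(0,1)$
and $(T-1,T)$, we obtain
\[
\int_{t-1}^{t+1}\|q\|^2ds\le C\Theta^2\big(e^{-2\mu t}+e^{-2\mu(T-t)}\big).
\]
Next, \eqref{agmon} with $\rho(s)=(1-|s-t|)_+$ yields
$\int_{t-1/2}^{t+1/2}\|m\|^2\le16\int_{t-1}^{t+1}\|q\|^2$. By \eqref{energy},
$\|m(t)\|^2+\|q(t)\|^2\le C\int_{t-1/2}^{t+1/2}(\|m\|^2+\|q\|^2)$. This proves
\eqref{dichotomy}.

{\bf Step 3: the optimality systems.} The operator $\phi\mapsto(\A^*\phi,-\chi\phi)$ is
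closed and bounded below by $\mu$, so its range is closed. The orthogonal complement
of this range is the constraint space in \eqref{stat}. Hence there is $\bar\psi$ with
\begin{equation}\label{statsystem}
\A^*\bar\psi=\bar y-y_d,\qquad\bar f=-\chi\bar\psi,\qquad
\|\bar y\|\le\|y_d\|,\qquad\mu\|\bar\psi\|\le\|y_d\| .
\end{equation}
For \eqref{evol} one has $f=-\chi\psi$, where $-\psi_t+\A^*\psi=y-y_d$ and $\psi(T)=0$
\cite[Chapter III]{Li}. Apply \eqref{dichotomy} to $m=y-\bar y$ and $q=\psi-\bar\psi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{criterion}]
Openness follows from Lemmas \ref{local} and \ref{necessary}. Suppose that no element
of $\overline\F$ has a hidden mode. Since $\overline\F$ is compact, Lemma \ref{local}
gives one constant $K$ for all its elements. Then $\mu(\F)\ge1/(3K)$, and Proposition
\ref{decay} gives \eqref{turnpike} with $\mu=\mu(\F)$.

Conversely, the uniform turnpike property implies \eqref{hautus} on $\F$, with one
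constant. Write $\phi=R_\kappa^*g$, so that $(\A^*+z)\phi=g+(z-2M)R_\kappa^*g$. For fixed
$g$ and $z$, both sides of \eqref{hautus} are continuous in $\kappa$. So \eqref{hautus}
holds on $\overline\F$ and excludes hidden modes. This proves (i) and (ii).

If $\A=\A^*$, then $\|(\A+i\tau)\phi\|^2=\|\A\phi\|^2+\tau^2\|\phi\|^2$. Thus, with
$\beta=\mu(\kappa)$, the number $\beta^2$ is the lowest eigenvalue of $\A^2+\chi$. Let
$\phi$ be a real eigenfunction for it, and set $y_0=(\A+\beta)\phi$. We have $y_0\ne0$,
since otherwise $\phi$ would be a hidden mode. The pair $e^{-\beta t}(y_0,\phi)$ solves
\eqref{system}. So does the optimal pair $(y,\psi)$ with data $y_0$ and $y_d=0$.
Applying \eqref{dichotomy} to their difference shows that $y(t)\to e^{-\beta t}y_0$ as
$T\to\infty$. Therefore \eqref{turnpike} forces $\mu\le\beta$.
\end{proof}

\section{Proof of the sharp threshold}\label{proofmain}

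We work under the hypotheses of Theorem \ref{main} and write
$\mathcal E(v)=\int(a_0|\nabla v|^2+pv^2)$. For an open set $V\subset\Omega$, let
$\lambda_1(V)$ be the lowest Dirichlet eigenvalue of $-a_0\Delta+p$ in $V$. Since $D$ is
Lipschitz, a function of $H^1_0(\Omega)$ that vanishes on $\omega$ belongs to $H^1_0(D)$.

\subsection{Eigenfunctions that vanish on the control region}
\begin{proposition}\label{lower}
Let $a\ge a_0I$ be bounded and symmetric, and $b=0$. If $\A\phi=\lambda\phi$ and
$\chi\phi=0$ with $\phi\ne0$, then $\lambda>\lambda_2$.
\end{proposition}

\begin{proof}
We adapt Courant's nodal argument. We may take $\phi$ real. By Harnack's inequality
it changes sign, so $\phi^\pm\in H^1_0(D)\setminus\{0\}$. The first eigenfunction of $D$
is positive, hence orthogonal to $v=s\phi^+-\phi^-$ for some $s>0$. Testing the equation
with $\phi^+$ and $\phi^-$, we obtain
\[
\lambda\|v\|^2=\mathcal E(v)+\int(a-a_0I)\nabla v\cdot\nabla v
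\ge\lambda_2\|v\|^2+\int(a-a_0I)\nabla v\cdot\nabla v .
\]
If $\lambda\le\lambda_2$, then $a\nabla\phi=a_0\nabla\phi$ a.e. So
$-a_0\Delta\phi+p\phi=\lambda\phi$ in all of $\Omega$, contradicting Lemma \ref{UC}.
\end{proof}

The converse is the main step of the paper.

\begin{proposition}\label{construction}
For every $\lambda>\lambda_2$ there are $\alpha>a_0$, a bounded measurable symmetric
matrix $a\ge\alpha I$, and a nonzero $u\in H^1_0(\Omega)$ with compact support in $D$, such
that $-\diver(a\nabla u)+pu=\lambda u$ in $\Omega$.
\end{proposition}

Two elementary facts will be used. First, let $e,J$ be vector fields with
$J\cdot e\ge\alpha'|e|^2$ and $|J|\le C|e|$, and let $0<\alpha<\alpha'$. Then the matrix
\begin{equation}\label{matrix}
a=\alpha I+\frac{(J-\alpha e)\otimes(J-\alpha e)}{(J-\alpha e)\cdot e}
\qquad(a=\alpha I\text{ where }e=0)
\end{equation}
is bounded and symmetric, with $a\ge\alpha I$ and $ae=J$. Second, let
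$L=\diver(\sigma\nabla\,\cdot)$ with $\sigma$ bounded and symmetric. If
$v,\rho\in H^1\cap L^\infty$, $\inf\rho>0$, and $Lv,L\rho$ are bounded, the classical ground
state substitution gives
\begin{equation}\label{doob}
\diver\big(\rho^2\sigma\nabla(v/\rho)\big)=\rho Lv-vL\rho .
\end{equation}
We also need two lemmas, both of which rely on $n\ge3$.

\begin{lemma}\label{drill}
If $\lambda_1(V)<\beta$, there is a smooth domain $U\Subset V$ with connected boundary
and $\lambda_1(U)<\beta$.
\end{lemma}

\begin{proof}
By exhaustion of a suitable component of $V$, some smooth domain $U_0\Subset V$ has
$\lambda_1(U_0)<\beta$. Join the components of $\partial U_0$ by finitely many disjoint
smooth arcs through $U_0$. Remove thin tubes around the arcs and round the corners.
As $n\ge3$, arcs do not disconnect $U_0$ and have zero capacity. So the result is a
domain, and its eigenvalue tends to $\lambda_1(U_0)$ as the tubes shrink.
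\end{proof}

Removing such a set $\overline U$ from a domain that contains it leaves a domain,
because paths can be diverted along a collar of $\partial U$.

\begin{lemma}[A sealed conductor]\label{sealed}
Let $n\ge3$ and let $G\subset\R^n$ be a bounded smooth domain. Let $D_\pm\Subset G$ be
smooth domains with disjoint closures and connected boundaries $\Gamma_\pm$, and put
$X=G\setminus(\overline{D_+}\cup\overline{D_-})$. There are a bounded, symmetric, uniformly
elliptic matrix $\sigma$ and $w\in H^1(X)\cap L^\infty(X)$, both smooth up to the boundary
near $\Gamma_\pm$, such that
\[
\diver(\sigma\nabla w)=0\ \text{ in }X,\qquad w=\pm1\ \text{ on }\Gamma_\pm,\qquad
w=0\ \text{ in a neighborhood of }\partial G .
\]
\end{lemma}

The proof is given in Appendix \ref{proofsealed}.

\begin{proof}[\bf Proof of Proposition \ref{construction}]
Replacing $p$ by $p-\lambda$, we assume $\lambda=0>\lambda_2$.

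{\bf Step 1: the geometry.} Let $\varphi_2$ be a second eigenfunction of $D$. Both open
sets $\{\pm\varphi_2>0\}$ have lowest eigenvalue at most $\lambda_2$. Lemma \ref{drill}
gives smooth domains $D_\pm\Subset\{\pm\varphi_2>0\}$ with connected boundaries and
$\lambda_1(D_\pm)<0$. Choose a smooth domain $G\Subset D$ containing their closures, and
take $X,\sigma,w$ from Lemma \ref{sealed}.

Let $\nu$ be the unit normal to $\Gamma_+$ pointing into $D_+$. By the strong maximum
principle and Hopf's lemma, $g:=\sigma\nabla w\cdot\nu>0$ on $\Gamma_+$. We describe Steps
3 and 4 at $\Gamma_+$. At $\Gamma_-$ they are identical after changing $w$ into $-w$.

{\bf Step 2: the potential in the conductor.} The Dirichlet Green operator of
$-\diver(\sigma\nabla\,\cdot)$ is bounded on $L^\infty(X)$. For small $\eps>0$, the
contraction principle therefore gives a solution of
\[
-\diver(\sigma\nabla\rho_\eps)=\eps p/\rho_\eps\ \text{ in }X,\qquad
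\rho_\eps=1\ \text{ on }\partial X,
\]
with $\rho_\eps\to1$ uniformly. By $W^{2,r}$ estimates, the convergence holds in $C^1$
near $\Gamma_\pm$. Put $w_\eps=w/\rho_\eps$ and $J_\eps=\rho_\eps^2\sigma\nabla w_\eps$. By
\eqref{doob},
\[
\diver J_\eps=\eps pw_\eps\ \text{ in }X,\qquad w_\eps=\pm1\ \text{ on }\Gamma_\pm,\qquad
w_\eps=0\ \text{ near }\partial G .
\]

{\bf Step 3: tuning the cavities.} The lowest Dirichlet eigenvalue of $-\gamma\Delta+p$
in $D_+$ increases continuously and strictly to $+\infty$ with $\gamma$. It vanishes at
some $\gamma_+>a_0$. Let $\varphi>0$ be the corresponding normalized eigenfunction, so
that $\partial_\nu\varphi>0$ on $\Gamma_+$. For $\gamma>\gamma_+$, let $u_\gamma\ge0$ solve
\[
\gamma\Delta u_\gamma=pu_\gamma\ \text{ in }D_+,\qquad u_\gamma=1\ \text{ on }\Gamma_+ .
\]
This problem has no solution for $\gamma=\gamma_+$, since Green's formula would give
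$\int_{\Gamma_+}\partial_\nu\varphi=0$. By elliptic estimates, it follows that
$\|u_\gamma\|_{L^2}\to\infty$ and $u_\gamma/\|u_\gamma\|_{L^2}\to\varphi$ in
$C^1(\overline{D_+})$ as $\gamma\downarrow\gamma_+$. The total flux
$\int_{\Gamma_+}\gamma\,\partial_\nu u_\gamma$ is continuous in $\gamma$ and tends to $+\infty$.
For small $\eps$ we can thus choose $\gamma=\gamma(\eps)\to\gamma_+$ so that
\[
h_\eps:=\eps\gamma\,\partial_\nu u_\gamma-J_\eps\cdot\nu\qquad\text{satisfies}\qquad
\int_{\Gamma_+}h_\eps=0 .
\]
Then $h_\eps\to\tilde g-g$ uniformly, where $\tilde g$ is a positive multiple of
$\partial_\nu\varphi$.

{\bf Step 4: matching the fluxes pointwise.} The flow lines of $\sigma\nabla w$ give
smooth coordinates $(x',s)\in\Gamma_+\times[0,s_0]$ on a collar of $\Gamma_+$ in
$\overline X$, with $s=1-w$. Write Lebesgue measure as $\mathsf m(x',s)\,dx'ds$. Since
$\sigma\nabla w$ is divergence free, it equals $-\mathsf m^{-1}g(x')\partial_s$.

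As $\Gamma_+$ is connected, $h_\eps=\diver_{\Gamma_+}Y_\eps$ with
$Y_\eps=\nabla_{\Gamma_+}\Delta_{\Gamma_+}^{-1}h_\eps$. These fields are bounded uniformly in
$\eps$. With $\zeta(s)=1-s/s_0$, define
\[
J'_\eps=\mathsf m^{-1}\big(-\zeta h_\eps\,\partial_s+\zeta'Y_\eps\big)
\]
in the collar, and extend it by zero. This field is divergence free in $X$, and its
normal trace on $\Gamma_+$ is $h_\eps$. Because $Y_\eps$ is tangent to the level sets of
$w$,
\[
(J_\eps+J'_\eps)\cdot\nabla w_\eps\longrightarrow
\mathsf m^{-1}\big((1-\zeta)g+\zeta\tilde g\big)>0
\]
uniformly in the closed collar. We include in $J'_\eps$ the analogous field at
$\Gamma_-$. For small $\eps$, and with $c,C>0$ independent of $\eps$, we then have
\[
(J_\eps+J'_\eps)\cdot\nabla w_\eps\ge c|\nabla w_\eps|^2,\qquad
|J_\eps+J'_\eps|\le C|\nabla w_\eps|\qquad\text{in }X .
\]

{\bf Step 5: conclusion.} Let $\alpha'=\min\{\gamma_+,\gamma_-\}>a_0$, and fix a small
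$\eps$ with $c/\eps\ge\alpha'$. Define
\[
(u,J)=\big(w_\eps,\ \eps^{-1}(J_\eps+J'_\eps)\big)\ \text{ in }X,\qquad
(u,J)=(u_\gamma,\gamma\nabla u_\gamma)\ \text{ in }D_+ .
\]
Use the corresponding negative solution in $D_-$, and zero outside $G$. The traces of
$u$ and the normal traces of $J$ match on $\Gamma_\pm$. Hence $u\in H^1_0(\Omega)$ and
$\diver J=pu$. Moreover $J\cdot\nabla u\ge\alpha'|\nabla u|^2$ and $|J|\le C'|\nabla u|$.
Formula \eqref{matrix}, with $e=\nabla u$ and $a_0<\alpha<\alpha'$, provides $a$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
(i) There are $k,c>0$ such that $\mathcal E(v)+k\|\chi v\|^2\ge c\|v\|^2$ on
$H^1_0(\Omega)$. Otherwise, Rellich's theorem would give $v\in H^1_0(D)$ with $\|v\|=1$ and
$\mathcal E(v)\le0$. For every $a\ge a_0I$, the feedback $f=-k\chi y$ thus yields
$\|y(t)\|\le e^{-ct}\|y_0\|$. So all these triples are $K$-stabilizable with the same $K$.
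Lemma \ref{necessary} and Proposition \ref{decay}, with $c_0=\|p\|_{L^\infty}$, give the
result.

(ii) The family $\F_{a_1}$ is closed by Lemma \ref{compact}, and it has no hidden modes
by Proposition \ref{lower}. Theorem \ref{criterion} gives the first assertion.

For the second, fix $\delta>0$. Lemma \ref{drill} gives $U\Subset D$ with connected
boundary and $\lambda_1(U)<\delta$. Take $a=a_0$ in $U$ and $a=a_1$ outside. Let $\phi$ be
the normalized first eigenfunction of $\A$, extended by zero. Its eigenvalue satisfies
$\lambda<\delta$. As $a_1\to\infty$, $\phi$ stays bounded in $H^1$, and $\nabla\phi\to0$ in
$L^2(\R^n\setminus\overline U)$. This set is connected and unbounded, so $\|\chi\phi\|\to0$.
With $z=\max\{-\lambda,0\}$ we also have $\|(\A+z)\phi\|\le\delta$. If one pair $(C,\mu)$
worked for all $a_1$, then \eqref{hautus} would give $1\le4C\delta/\mu$ for every
$\delta>0$, which is absurd.

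(iii) Take $a\ge\alpha I$ from Proposition \ref{construction} with $\lambda=0$. The triple
$(a,0,p)$ has a hidden mode, which proves the last assertion. Choose $\vartheta\in(0,1)$
with $a_0\vartheta/(1-\vartheta)\le(\alpha-a_0)/n$. In Lemma \ref{twophase} we then have
$\underline a-a_0\le(\alpha-a_0)/n$. So $e_i\ge\underline a$, and \eqref{HS} holds for $c=a_0$.

Now let $a_1\to\infty$, so that $\overline a\to\infty$. For $c=a_1$, the two sides of
\eqref{HS}, multiplied by $a_1$, tend uniformly to $n$ and to
$1+(n-1)/(1-\vartheta)>n$. Thus Lemma \ref{twophase} applies for all large $a_1$. By Lemma
\ref{compact}, $(a,0,p)$ lies in the closure of the two-phase scalar family. By
mollification, it also lies in the closure of the smooth scalar family. Theorem
\ref{criterion} completes the proof.\qed

\section{Further comments and open problems}\label{comments}

\begin{enumerate}
\item The restriction $n\ge3$ in Theorem \ref{main}(iii) is necessary. In the plane,
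real elliptic equations with bounded measurable coefficients have the unique
continuation property \cite{Al}. Self-adjoint operators therefore have no hidden modes
when $\omega$ is open, and Theorem \ref{criterion} applies to every $\F_{a_1}$.

\item Theorem \ref{main} does not cover drifts. Hidden modes may then be complex, and
the nodal argument of Proposition \ref{lower} breaks down. We do not know the threshold
in that case.

\item The constant $C$ in Theorem \ref{main}(ii) comes from compactness and is not
explicit. Its growth with $a_1$ remains to be found, as does the smallest contrast
$a_1/a_0$ for which the failure in (iii) occurs.
\end{enumerate}

\appendix
\section{Proof of technical results}\label{appendix}

\subsection{Proof of Lemma \ref{sealed}}\label{proofsealed}
Steps 1 to 5 produce a solution of an equation with a nonnegative potential. Step 6
removes the potential.

We use model variables $(\xi,s)\in\R^{n-1}\times\R$ and set $Q=[0,\pi]^{n-1}$. A function
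or field is called \emph{invariant} if it is preserved by the reflections in all the
hyperplanes $\xi_i\in\pi\mathbb Z$. Fix a smooth $\eta$ with $\eta=0$ on $(-\infty,0]$,
$\eta=1$ on $[1,\infty)$, and $\eta'>0$ on $(0,1)$.

{\bf Step 1: a layer of Miller's type.} Following the idea of \cite{Pl,Mi}, we
repeatedly transfer a solution to a higher frequency in a transverse direction. The
planar fields
\[
Z_1=\big(2\sin\xi_1\sin^22\xi_2,\ \tfrac14\cos\xi_1\sin4\xi_2\big),\qquad
Z_2=\big(\tfrac12\sin2\xi_1\cos2\xi_2,\ \sin^2\xi_1\sin2\xi_2\big)
\]
satisfy $\diver Z_1=\cos\xi_1$, $\diver Z_2=\cos2\xi_2$, $|Z_1|\le3|\sin2\xi_2|$ and
$|Z_2|\le|\sin\xi_1|$. Let $\coth(d/2)=4$, $\delta>0$ and $\ell>2$. For $0\le s\le\ell$ put
\[
F_1=e^{-s}\eta(\ell-s),\qquad F_2=\delta e^{-\ell/2}\eta(s)\sinh\frac{\ell+d-s}2,\qquad
W=F_1\cos\xi_1+F_2\cos2\xi_2 .
\]
Let $J$ have $s$-component $\partial_sW$, components in $(\xi_1,\xi_2)$ equal to
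\begin{equation}\label{flux}
-\big(F_1\sin\xi_1,\ \tfrac18F_2\sin2\xi_2\big)-(F_1''-F_1)Z_1-\big(F_2''-\tfrac14F_2\big)Z_2,
\end{equation}
and all other components zero. Then $\diver J=0$.

The function $F_2''-F_2/4$ is supported in $[0,1]$, where $F_1\ge1/e$, and it is
$O(\delta)$ uniformly in $\ell$. The function $F_1''-F_1$ is supported in $[\ell-1,\ell]$
and is $O(e^{-\ell})$. On that interval $F_2\ge\theta:=\delta e^{-\ell/2}\sinh(d/2)$. Choose
$\delta$ small and then $\ell$ large, so that $2\theta<1$ and the last two terms of
\eqref{flux} have total length at most $|\nabla_\xi W|/32$. The product of the first
term with $\nabla_\xi W$ is at least $|\nabla_\xi W|^2/16$. Hence
\begin{equation}\label{cone}
J\cdot\nabla W\ge|\nabla W|^2/32,\qquad|J|\le2|\nabla W| .
\end{equation}

The pair $(W,\partial_sW)$ equals $(1,-1)\cos\xi_1$ at $s=0$, and $\theta(1,-2)\cos2\xi_2$
at $s=\ell$. Let $s_k=2\ell(1-2^{-k})$. On $[s_k,s_{k+1}]$ use $\theta^kW$ and
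$(2\theta)^kJ$, evaluated at $2^k(\xi,s-s_k)$, with the directions $\xi_1,\xi_2$ exchanged
for odd $k$. Values and normal fluxes match at each $s_k$, and they tend to zero as
$s\to2\ell$. Extend both by zero for $s\ge2\ell$.

The resulting $W$ is Lipschitz and invariant. By \eqref{cone} and \eqref{matrix},
$J=\mathsf A\nabla W$ for an invariant, bounded, symmetric, uniformly elliptic
$\mathsf A$ on $\{s>0\}$.

{\bf Step 2: confining the negative part.} Let $O$ be a ball compactly contained in
$\operatorname{int}Q\cap\{\xi_1>\pi/2\}$, to be fixed in Step 3. Choose a smooth
invariant function $W_0(\xi)$ having $0$ as a regular value, such that $W_0=1$ in $Q$
outside a compact subset of $O$, and $\{W_0<0\}\cap Q$ is a ball. Let $E>0$ be smooth,
with $E(s)=e^{-s}$ for $s\ge-1$ and $E=1$ for $s\le-2$. For $s\le0$ set $\mathsf A=I$ and
\[
W=E(s)\big[\eta(s+2)\cos\xi_1+(1-\eta(s+2))W_0(\xi)\big].
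\]
Then $\diver(\mathsf A\nabla W)=0$ for $s>-1$.

Since $\{W_0\le0\}\subset\{\cos\xi_1<0\}$, zero is a regular value of $W$ in $\{s<0\}$.
For the same reason, positivity of $W$ is preserved when $s$ decreases, and negativity
is preserved when $s$ increases to $0$. The sets $\{W_0>0\}\cap Q$ and
$\{\cos\xi_1<0\}\cap Q$ are connected. Hence both sets
$\{\pm W>0\}\cap(Q\times(-3,0))$ are connected. Both meet $O\times(-3,-2)$.

{\bf Step 3: wrapping the model around $\partial G$.} Take a smooth triangulation of
$\partial G$ \cite{Wh}. We use the classical folding of its barycentric subdivision,
which sends the barycenter of each $k$-dimensional face to the $k$-th vertex of a fixed
simplex. Compose it with a piecewise affine homeomorphism from that simplex onto $Q$.
This gives a continuous map $\Phi:\partial G\to Q$ which sends each of finitely many cells
onto $Q$ in a bi-Lipschitz way. We choose $O$ inside one affine piece, so that $\Phi$ is
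a smooth covering over $O$.

Identify a collar of $\partial G$ in $\overline G$, disjoint from $\overline{D_\pm}$, with
$\partial G\times[-5,2\ell+1]$, where $\partial G$ corresponds to $s=2\ell+1$. In the collar put
\[
\Psi(x',s)=(\Phi(x'),s),\qquad v=W\circ\Psi,\qquad
\sigma^\Psi=|\det D\Psi|\,D\Psi^{-1}(\mathsf A\circ\Psi)D\Psi^{-\top}.
\]
If $F$ is invariant and Lipschitz, with $\diver(\mathsf A\nabla F)$ bounded, then
\begin{equation}\label{pullback}
\diver\big(\sigma^\Psi\nabla(F\circ\Psi)\big)
=|\det D\Psi|\,\big(\diver(\mathsf A\nabla F)\big)\circ\Psi
\end{equation}
in the open collar. Indeed, Lipschitz test functions on $Q\times\R$ extend by
reflection. So the weak equation for $F$ holds in $Q\times\R$ with no lateral boundary
term, and we may change variables cell by cell and add.

Let $\sigma_0=\eta(s+4)\sigma^\Psi+(1-\eta(s+4))I$ in the collar, and $\sigma_0=I$ in the rest
of $G$. This matrix is smooth in the open set
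\[
Y=\big(G\setminus\{s\ge-4\}\big)\cup\big(\Phi^{-1}(O)\times[-4,-2)\big).
\]
For $s\le-2$, the function $v=W_0\circ\Phi$ is smooth and equals $1$ outside
$\Phi^{-1}(O)$. On $\{s=-5\}$ it is negative in finitely many disjoint discs. Continue
these discs by disjoint smooth tubes that avoid $\overline{D_+}$ and end on a thin
neighborhood of $\overline{D_-}$, with rounded junctions. Since $n\ge3$, such tubes exist
and do not disconnect their complement.

Extend $v$ smoothly beyond the collar, with $0$ as a regular value, so that it is
negative exactly in the tubes and in that neighborhood. Then each set
$Y_\pm=Y\cap\{\pm v>0\}$ is connected and contains $\overline{D_\pm}$.

{\bf Step 4: solving the equation near the zero set.} The zero set of $v$ in
$G\setminus\{s>-1/4\}$ is compact. It is covered by $Y$ and by $\{-3<s<0\}$, and in the
latter region we work in the model variables. The field $\sigma_0\nabla v$ is transversal
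to the zero set. Near this set, the method of characteristics therefore solves
\[
\sigma_0\nabla v\cdot\nabla h=-\diver(\sigma_0\nabla v),\qquad h=0\ \text{ on }\{v=0\}.
\]
By uniqueness, $h$ is invariant in the model, and the two descriptions agree on their
overlap. Also $h=0$ for $s\ge-1/2$, because $W$ is harmonic for $-1<s<0$.

Multiply $h$ by a cutoff function of $v$, equal to $1$ near $0$ and with small support,
and extend it by zero. Set $L=\diver(e^h\sigma_0\nabla\,\cdot)$. Then $Lv$ is bounded. Its
support is a compact subset of $\{v\ne0\}$, contained in $Y\cup\{-2\le s\le-1/2\}$.

{\bf Step 5: giving the error the sign of $v$.} We use the following form of Hopf's
barrier argument.

\emph{Claim. Let $L'$ be a smooth divergence form elliptic operator in a domain $N$.
Let $B\subset N$ be an open ball and $\mathcal C\subset N$ a compact set. There is
$0\le\psi\in C_c^\infty(N)$ with $L'\psi\ge\chi_{\mathcal C}$ outside $B$.}

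Call $\psi$ admissible if $0\le\psi\in C^\infty_c(N)$ and $L'\psi\ge0$ outside $B$. Let
$N_0$ be the union of $B$ and of all the sets $\{L'\psi>0\}$ with $\psi$ admissible. By
taking finite sums, the claim holds when $\mathcal C\subset N_0$.

Suppose that $x\in N\cap\partial N_0$. Choose $x_0\in N_0$ and $r$ with
$x\in B_r(x_0)\Subset N$. Let $\beta=\exp(-k/(r^2-|\cdot-x_0|^2))$ in this ball, and
$\beta=0$ outside. For large $k$ we have $L'\beta(x)>0$, and $L'\beta\ge0$ outside a small
closed ball $\mathcal C_0\subset N_0$ centered at $x_0$. Adding a large multiple of the
function given by the claim for $\mathcal C_0$ makes $\beta$ admissible. So $x\in N_0$,
which is impossible since $N_0$ is open. Hence $N_0=N$, and the claim is proved.

Apply the claim first in the model, with $L'=\diver(e^h\nabla\,\cdot)$. For each sign,
let $N$ be the component of $\{\pm W>0,\ -3<s<0\}$ that meets $Q\times\R$. It is unique
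by Step 2. Take
\[
B\Subset N\cap(O\times(-3,-2)),\qquad
\mathcal C=N\cap\operatorname{supp}(L'W)\cap(Q\times[-5/2,-1/2]).
\]
Sum the resulting function over the reflection group (a locally finite sum), and
compose with $\Psi$. This gives functions $\psi_\pm$. Replace $v$ by $v+k(\psi_+-\psi_-)$
with $k$ large. The sign of $v$ is unchanged. By \eqref{pullback}, we now have
$vLv\ge0$ outside a compact subset of $Y_+\cup Y_-$.

Apply the claim again, in $N=Y_\pm$ with $B\Subset D_\pm$, and correct $v$ in the same
way. Then $vLv\ge0$ throughout $X$. The function $Lv$ is still bounded, with compact
support in $\{v\ne0\}$. Therefore
\[
Lv=Vv\ \text{ in }X,\qquad0\le V\in L^\infty(X),\qquad
\pm v>0\ \text{ on }\Gamma_\pm,\qquad v=0\ \text{ near }\partial G,
\]
and all the data are smooth near $\Gamma_\pm$.

{\bf Step 6: removing the potential.} As $V\ge0$, there is a solution of $L\rho=V\rho$
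in $X$ with $\rho=|v|$ on $\Gamma_\pm$ and $\rho=1$ on $\partial G$. It is continuous on
$\overline X$ and smooth near $\Gamma_\pm$. It is positive by the maximum principle and
Harnack's inequality. By \eqref{doob}, $w=v/\rho$ and $\sigma=\rho^2e^h\sigma_0$ have the
required properties.\qed

\subsection{Proof of Lemma \ref{compact}}\label{proofcompact}
Let $w_j\in H^1_0(\Omega)$ be such that $F_j=a_j^\top\nabla w_j+b_j$ is divergence free.
Along a subsequence, $a_j$ H-converges to $a$, $p_j$ converges weakly-$*$ to $p$,
$w_j\wconv w$ in $H^1_0$, and $F_j\wconv F$ in $L^2$. Set $b=F-a^\top\nabla w$. Under
\eqref{admissible}, the div--curl lemma gives, in distributions,
\[
b_j\cdot\nabla y_j=F_j\cdot\nabla y_j-a_j\nabla y_j\cdot\nabla w_j\to b\cdot\nabla y,\qquad
a_j\nabla y_j\cdot\nabla y_j\to a\nabla y\cdot\nabla y .
\]
Every $y\in H^1_0(\Omega)$ is such a limit: solve $\diver(a_j\nabla y_j)=\diver(a\nabla y)$.
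Weak lower semicontinuity gives $|b\cdot\nabla y|^2\le M\,a\nabla y\cdot\nabla y$. Taking $y$
locally affine, we see that $\kappa=(a,b,p)\in\K$.

Let $g_j\wconv g$ in $H$. Along subsequences, $y_j=R_{\kappa_j}g_j$ satisfies
\eqref{admissible}, so we can pass to the limit in its equation. Thus $y_j\to R_\kappa g$
strongly in $H$. Since $R_\kappa$ is compact, this implies $\|R_{\kappa_j}-R_\kappa\|\to0$.

The numerical ranges of $\A_j+2M$ lie in one sector of half-angle less than $\pi/2$.
Norm convergence of the resolvents extends to the exterior of that sector. The Dunford
integral and dominated convergence then give $\|S_j(t)-S(t)\|\to0$ for $t>0$. The
remaining assertion is the Trotter--Kato theorem \cite[Chapter IX]{Ka}.\qed

\subsection{Proof of Corollary \ref{homog}(ii)}\label{proofhomog}
By Lemmas \ref{compact}, \ref{UC} and \ref{local}, the estimates \eqref{dichotomy} and
\eqref{statsystem} hold with common constants for $\kappa$ and for $\kappa_j=\kappa_{\eps_j}$
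with $j$ large. We have
\[
\bar y_j=R_{\kappa_j}(2M\bar y_j-\chi\bar\psi_j),\qquad
\bar\psi_j=R_{\kappa_j}^*(2M\bar\psi_j+\bar y_j-y_d).
\]
So these bounded sequences are relatively compact. They converge to the unique
solution of the stationary optimality system of $\kappa$. It remains to show that
solutions of \eqref{system} with convergent data $(m_j(0),q_j(T))$, independent of $T$,
converge uniformly in $t$ and $T$.

Fix $\tau>0$, and first let $T\le2\tau$. With $\mathcal Vg(t)=\int_0^tS(t-s)g(s)ds$, system
\eqref{system} with data $(m_0,q_T)$ reads
\[
m=S(\cdot)m_0-\mathcal V\chi q,\qquad q=S^*(T-\cdot)q_T+\mathcal V^*m .
\]
Eliminating $q$ leads to the operator $I+\mathcal V\chi\mathcal V^*\ge I$ on $L^2(0,T;H)$.
The system is therefore uniquely solvable for all data. By Lemma \ref{compact},
$\mathcal V_j\to\mathcal V$ and $\mathcal V_j^*\to\mathcal V^*$ in norm from $L^2(0,T;H)$ to
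$C([0,T];H)$, uniformly in $T\le2\tau$. Hence $m_j\to m$ in $L^2(0,T;H)$, and then
$(m_j,q_j)\to(m,q)$ uniformly for $0\le t\le T\le2\tau$.

Now let $T>2\tau$. By \eqref{dichotomy}, all the solutions are $O(e^{-\mu\tau})$ on
$[\tau,T-\tau]$. By \eqref{dichotomy} again, on $[0,\tau]$ they differ by $O(e^{-\mu\tau})$
from the solutions on that interval with data $(m_j(0),0)$. The same holds on
$[T-\tau,T]$ with data $(0,q_j(T))$. These auxiliary solutions converge by the previous
paragraph. Let $j\to\infty$ and then $\tau\to\infty$.\qed

\end{document}
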